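# When Are Clustered Standard Errors Conservative with Staggered Adoption?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Liang–Zeger (LZ) variance estimator for the standard Difference-In-Differences regression in a balanced panel of $N$ units and $T$ periods, with completely randomized adoption dates. The estimator is known to be conservative when all adoption cohorts are large. We show that many units and low leverage are not enough. If two interior dates each have a single adopter and some third date is used, the LZ and jackknife standard errors can be zero under every assignment although the true variance is positive. We find the exact worst-case variance ratio for every design with at least three dates that does not have both always-treated and never-treated units. The clustered bootstrap variance, in contrast, is asymptotically conservative in expectation whenever the largest leverage vanishes. Ruling out anticipation largely repairs the LZ estimator. With vanishing leverage and a fourth moment condition, LZ intervals are then valid if $\log T=o(N)$, and this growth condition is sharp.

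## 1 Introduction

This paper asks how far the design-based case for clustered standard errors extends in panels with staggered adoption. Athey and Imbens (2018) hold the potential outcomes fixed and randomize the adoption dates. They derive the variance of the Difference-In-Differences (DID) estimator, and give a conservative estimator of it that needs two units in each cohort. They also conclude that the Liang and Zeger (1986) estimator and the clustered bootstrap are conservative in large samples. That conclusion is correct when cohorts are large. But when the units are states or countries, many of them may be the only adopter at their date.

We show that with small cohorts the two procedures differ, and that the answer for the LZ estimator depends on the exclusion restrictions. Consider the design in which one unit adopts in each period, so that all units have the same leverage.

- Under random adoption alone, the LZ estimator can miss all of the variance, even when every date contributes equally to it.
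- Under no anticipation, it retains an explicit, best possible share of each date's contribution. The average loss is asymptotically $5\log N/N$.
- If the length of exposure is also irrelevant, the worst-case loss has order $1/N$.

For general dates and no anticipation, the worst-case limiting coverage of the 95% interval is $2\Phi(1.96\,e^{-c})-1$, where $c=\lim N^{-1}\log T$. This result assumes vanishing leverage, a fourth moment condition, and asymptotically equal variances across dates. The bootstrap variance is asymptotically conservative in expectation under vanishing leverage alone.

The closest design-based results are those of Athey and Imbens (2018), Roth and Sant'Anna (2023) and Rambachan and Roth (2020), whose asymptotics use large treatment groups, and of Abadie et al. (2020), who assume independent assignments. With independent errors, the bias of robust variance estimators is controlled by leverage (Chesher and Jewitt, 1987), and the cluster jackknife is never biased downward (Hansen, 2025). Neither guarantee carries over to our setting. De Chaisemartin and Ramirez-Cuellar (2024) find that unit-level clustering halves the variance in paired experiments with pair effects. We obtain a worst-case factor of $1/n$ for staggered strata of size $n$. Downward bias from non-additivity also arises in Latin squares (Sabbaghi and Rubin, 2014). Shi and Ding (2022) and Klosin and Roth (2026) construct new conservative estimators for unreplicated and complex designs, whereas our subject is the estimators already in use.

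## 2 Set Up

Unit $i$ has a fixed path of potential outcomes $Y_i(a)\in\mathbb R^T$ for each adoption date $a\in\{1,\dots,T+1\}$, where $T+1$ means never adopting. We observe its date $A_i$ and $Y_i=Y_i(A_i)$. The design uses a set $\mathbb A$ of $K$ dates, with $N_a\ge1$ units at date $a$ and $\pi_a=N_a/N$.

Let $W(a)=(\mathbf 1_{a\le t})_{t\le T}$, and let $g_a$ be $W(a)-\sum_b\pi_bW(b)$ with its time average removed. We assume that $D=\sum_aN_a|g_a|^2$ is positive, and define
$$f_a=g_a/D,\qquad h_a=|g_a|^2/D,\qquad Z_i(a)=f_a'Y_i(a).$$
We call $h_a$ the leverage and write $h_{\max}=\max_ah_a$. Note that $\sum_aN_af_a=0$ and $\sum_aN_ah_a=1$.

Regressing outcomes on unit effects, period effects and the treatment indicator gives the DID estimator $\hat\tau=\sum_iZ_i(A_i)$. With $\bar Y=N^{-1}\sum_iY_i$, the LZ estimator is a sum of squared scores:
$$\hat V_{\rm LZ}=\sum_iu_i^2,\qquad u_i=f_{A_i}'(Y_i-\bar Y)-h_{A_i}\hat\tau .$$
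After unit means are removed, unit $i$'s block of the hat matrix is $I/N+g_{A_i}g_{A_i}'/D$, which has $g_{A_i}$ as an eigenvector. So whenever the estimator without unit $i$ is defined,
$$\hat\tau-\hat\tau_{(-i)}=\frac{u_i}{1-1/N-h_{A_i}}.\tag{2.1}$$
The jackknife variance is $\sum_i(\hat\tau_{(-i)}-\hat\tau)^2$. The clustered bootstrap draws $N$ units with replacement. Its variance estimator $\hat V_{\rm B}$ is the exact variance of the recomputed DID estimator over the resamples in which that estimator is defined.

Let $\tau$ and $V$ be the mean and variance of $\hat\tau$ over the assignment. Let $\sigma_a^2$ be the variance of $Z_i(a)$ across units, with divisor $N-1$. Under Assumption 1 below, Athey and Imbens (2018, Theorem 2) show that
$$V\le\bar V\equiv\sum_aN_a\sigma_a^2 .$$

It is often convenient to list the dates with multiplicity as $N$ *slots*, $a_1\le\dots\le a_N$. We write $I_k$ for the unit in slot $k$, breaking ties at random. A subscript $k$ on $f,g,h,\sigma$ or $u$ refers to that slot.

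## 3 Assumptions

The first three assumptions are those of Athey and Imbens (2018). The last two are used only for coverage results.

### 3.1 The Design Assumption

**Assumption 1 (Random Adoption Date).** All assignments with cohort sizes $(N_a)$ are equally likely.

Thus $(I_1,\dots,I_N)$ is a uniform random permutation.

### 3.2 Exclusion Restrictions

**Assumption 2 (No Anticipation).** $Y_{it}(a)=Y_{it}(T+1)$ whenever $a>t$.

**Assumption 3 (Invariance to History).** $Y_{it}(a)=Y_{it}(1)$ whenever $a\le t$.

### 3.3 Auxiliary Assumptions

Consider a sequence of designs and populations with $N\to\infty$. Let $\bar\sigma^2=\bar V/N>0$, and let $\tilde Z_i(a)$ be $Z_i(a)$ minus its average across units.

**Assumption 4 (Regularity).** $h_{\max}\to0$, and $\max_{a\in\mathbb A}N^{-1}\sum_i\tilde Z_i(a)^4=O(\bar\sigma^4)$.

**Assumption 5 (Balanced Variances).** $N^{-1}\sum_k|\sigma_k^2/\bar\sigma^2-1|\to0$.

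## 4 Clustered Variance Estimators: Counterexamples and Bounds

The Appendix contains the proofs.

### 4.1 The Liang–Zeger Estimator under Random Adoption

**Example.** In the *one-per-period design*, $T=N$ and $a_k=k$. Then
$$g_k(t)=\frac{N-1}{2N}-\frac{(t-k)\bmod N}{N},\qquad h_k=\frac1N.\tag{4.1}$$
Let $N\ge4$ be even. Give half the units $x_i=1$ and the others $x_i=-1$, and set
$$Y_{it}(a)=x_i(-1)^t\Big(1-\theta\,\mathbf 1_{t\in\{a-1,a\}}\Big),\qquad\theta=\frac N{2(N-2)},$$
reading period $0$ as period $N$. Each unit has a two-period cycle that is damped around adoption. From (4.1),
$$g_k'Y_i(a)=x_i\Big\{\tfrac12(-1)^k-\theta(-1)^a\big(\mathbf 1_{k=a}-\tfrac1N\big)\Big\},\qquad Z_i(a)=-\frac{\theta}{ND}(-1)^ax_i .$$
Therefore, under every assignment,
$$u_k=\sum_i\Big\{\big(\mathbf 1_{A_i=k}-\tfrac1N\big)Z_i(A_i)-\tfrac1Nf_k'Y_i\Big\}=-\frac{(-1)^k}{2ND}\sum_ix_i=0 .$$
Yet $\hat\tau$ is a nonzero multiple of $\sum_i(-1)^{A_i}x_i$, which is asymptotically normal after scaling. Assumptions 1, 4 and 5 hold, and the coverage of the LZ interval tends to zero. $\square$

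The first theorem gives the worst case for general designs. Define $\lambda_a=1-\pi_a-N_ah_a$ and $N_{\min}=\min_aN_a$.

**Theorem 1.** *Suppose Assumption 1 holds and $K\ge3$.*

*(i) If $N_a=1$ for at least two dates in $\{2,\dots,T\}$, there are potential outcomes with $V>0$ such that $u_i=0$ for every unit under every assignment.*

*(ii) If $\mathbb A$ does not contain both $1$ and $T+1$, the infimum of $\mathbb E[\hat V_{\rm LZ}]/V$ over potential outcomes with $V>0$ is*
$$\rho=\inf_{z\in\mathbb R^{\mathbb A}\text{ nonconstant}}\frac{\sum_a(N_a-1)z_a^2+(\sum_a\lambda_az_a)^2/(K-1)}{\sum_aN_a(z_a-\sum_b\pi_bz_b)^2},$$
*and*
$$1-\frac1{N_{\min}}\le\rho\le1-\frac1{N_{\min}}+\frac2{K-1}.$$

**Comment 1.** For the designs in part (ii), as $K\to\infty$ the LZ estimator is uniformly asymptotically conservative if and only if $N_{\min}\to\infty$. In part (i) no rescaling of the scores helps. By (2.1), deleting any one unit leaves $\hat\tau$ unchanged, so the jackknife variance is zero as well. $\square$

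**Comment 2.** These counterexamples rely on delicate cancellation. Let $\Omega$ be the sum, over pairs of slots $(j,k)$, of the variance across units of $f_j'Y_i(a_k)$. Inequality (A.5) in the Appendix implies
$$\big(\mathbb E\hat V_{\rm LZ}\big)^{1/2}\ge\big(1-2/N-h_{\max}^{1/2}\big)\bar V^{1/2}-(\Omega/N^3)^{1/2}.$$
With low leverage, a substantial failure thus needs the contrasts $f_j'Y_i(a_k)$ to have about $N$ times the standard deviation of the $Z_i(a_k)$. In the Example, $V$ has order $N^{-5}$. Section 4.4 gives a failure at the usual rate. $\square$

### 4.2 The Clustered Bootstrap

**Theorem 2.** *Suppose Assumption 1 holds. There is an absolute constant $C$ such that, for every design and all potential outcomes,*
$$\mathbb E[\hat V_{\rm B}]\ge\big(1-Ch_{\max}^{1/2}\big)\bar V.$$

**Comment 3.** The LZ estimator captures the part of the bootstrap statistic that is linear in the resampling weights. The large contrasts needed to cancel that part also enter the quadratic part, where they add variance. $\square$

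### 4.3 The Liang–Zeger Estimator under Exclusion Restrictions

Let $\ell_k$ be the leverage of the last observation in a regression with regressors $(1,a_j)$, $j=1,\dots,k$. Define
$$w_k=(1-\ell_k)\frac{N-k}{N-k+1},\qquad\eta^2=\sum_k\Big(h_k-\frac1N\Big)^2\le h_{\max}.$$

**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) Under Assumption 2,*
$$\big(\mathbb E\hat V_{\rm LZ}\big)^{1/2}\ge\Big(\sum_kw_k\sigma_k^2\Big)^{1/2}-\eta V^{1/2}.$$

*(ii) Suppose $a_1<\dots<a_N\le T$. Let $x,z\in\mathbb R^N$ satisfy $\sum_ix_i=0$ and $\sum_k(1-2/N-w_k)z_k=0$. Then there are potential outcomes satisfying Assumption 2, with $Z_i(a_k)=x_iz_k$, for which*
$$\big(\mathbb E\hat V_{\rm LZ}\big)^{1/2}\le\Big(\sum_kw_k\sigma_k^2\Big)^{1/2}+\eta V^{1/2}.$$

**Example (ctd).** In the one-per-period design $\eta=0$, so the bound in part (i) is attained exactly. The weights are
$$w_k=\frac{(k-1)(k-2)}{k(k+1)}\cdot\frac{N-k}{N-k+1}.$$
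The contributions of the first two dates and the last date can still be lost entirely, but $\sum_k(1-w_k)=5\log N+O(1)$. $\square$

We now turn to the coverage of $\tau$ by the interval $\hat\tau\pm\zeta\hat V_{\rm LZ}^{1/2}$, where $\zeta=\Phi^{-1}(1-\alpha/2)$.

**Theorem 4.** *Suppose Assumptions 1, 2 and 4 hold, and $N^{-1}\log T\to c<\infty$.*

*(i) If $c=0$, the lower limit of the coverage is at least $1-\alpha$.*

*(ii) If Assumption 5 also holds, the lower limit of the coverage is at least $2\Phi(\zeta e^{-c})-1$.*

*(iii) For every $c>0$, some sequence satisfying all these conditions has coverage converging to $2\Phi(\zeta e^{-c})-1<1-\alpha$.*

**Comment 4.** Part (i) places no condition on the cohort sizes or on $\Omega$. No anticipation is usually imposed to make $\tau$ interpretable. Here it also justifies the standard error, because it gives the scores a martingale structure in the order of adoption. $\square$

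In the one-per-period design, the second exclusion restriction removes the remaining weakness at the earliest and latest dates.

**Theorem 5.** *Suppose Assumptions 1–3 hold in the one-per-period design. Then $\mathbb E[\hat V_{\rm LZ}]\ge(1-C/N)\bar V$ for an absolute constant $C$. If the potential outcomes do not depend on the adoption date, $\mathbb E[\hat V_{\rm LZ}]=(1-2/N)V$.*

### 4.4 Random Adoption within Strata

Suppose there are $S$ strata of $n\ge3$ units, each independently randomized to the one-per-period design with $T=n$. The regression has unit effects and stratum-by-period effects, and clustering is by unit.

**Theorem 6.** *In this design $\mathbb E[\hat V_{\rm LZ}]\ge(1-1/S)V/n$ for all potential outcomes. For each fixed $n$, equality holds for some uniformly bounded potential outcomes that satisfy Assumption 2 and have $V$ of order $1/S$. For these outcomes, as $S\to\infty$, the coverage of the LZ and jackknife intervals tends to*
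$$2\Phi\big(\zeta/\sqrt n\big)-1\qquad\text{and}\qquad2\Phi\big(\zeta\sqrt n/(n-1)\big)-1,$$
*respectively.*

### 4.5 A Conservative Leave-Out Estimator

Leaving out one slot gives no protection, because the occupants of the other slots determine who is in it. Leaving out two or more does. The following is a simple use of cross-fitting (see, for example, Kline, Saggio and Sølvsten, 2020).

Partition the slots into fixed blocks $B$ of sizes $n_B\ge2$, such that the DID estimator remains defined after deleting any block. Let $\hat\beta_{(-B)}$ and $\hat\tau_{(-B)}$ be the period effects and treatment coefficient fitted without block $B$, and set
$$\hat V_{\rm out}=\sum_B\frac{n_B}{n_B-1}\sum_{k\in B}\Big\{f_k'\big(Y_{I_k}-\hat\beta_{(-B)}-\hat\tau_{(-B)}W(a_k)\big)\Big\}^2.$$

**Lemma 1.** *Under Assumption 1, $\mathbb E[\hat V_{\rm out}]\ge\bar V\ge V$.*

## 5 Some Numerical Values

The first table reports the average weight $w_k$ in the one-per-period design. It is the guaranteed value of $\mathbb E[\hat V_{\rm LZ}]/\bar V$ under no anticipation when the $\sigma_k$ are equal. Without that restriction, the Example gives zero at each of these sample sizes.

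| $N$ | 10 | 50 | 200 |
|---|---|---|---|
| Average weight | 0.22 | 0.68 | 0.88 |

The second table evaluates the limits in Theorem 6 for nominal 95% intervals.

| Stratum size $n$ | 3 | 4 | 10 |
|---|---|---|---|
| LZ coverage | 0.74 | 0.67 | 0.46 |
| Jackknife coverage | 0.91 | 0.81 | 0.51 |

## 6 Conclusion

With many adoption dates, randomization alone guarantees the LZ estimator only about a fraction $1-1/N_{\min}$ of the true variance. Under our regularity condition, no anticipation restores valid coverage provided $\log T=o(N)$. With vanishing leverage, the clustered bootstrap variance is asymptotically conservative in expectation without any exclusion restriction.

## Appendix

We use three published results. For a vector $B$ indexed by units, let $s^2(B)$ be its variance with divisor $N-1$. Given such vectors $B_1,\dots,B_N$ with average $\bar B$, let $X=\sum_kB_k(I_k)$. By Hoeffding (1951),
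$$\operatorname{Var}X=\sum_ks^2(B_k-\bar B)\le\sum_ks^2(B_k).\tag{A.1}$$
Let $\ddot B$ be the doubly centered array. By Bolthausen (1984), the Kolmogorov distance between standardized $X$ and the standard normal distribution is at most
$$\frac{C\sum_{i,k}|\ddot B_k(i)|^3}{N(\operatorname{Var}X)^{3/2}}.\tag{A.2}$$
Finally, let $X_k$ be martingale differences with conditional variances $v_k$, and let $x,y>0$. By Dubins and Savage (1965),
$$\Pr\Big(\sum_kX_k\ge x+y\sum_kv_k\Big)\le\frac1{1+xy}.\tag{A.3}$$

Throughout, we write $u_k^\circ=u_k+h_k(\hat\tau-\tau)=f_k'(Y_{I_k}-\bar Y)-h_k\tau$, and $e_k$ is the $k$th coordinate vector. The constructions use the following lemma.

**Lemma A.1.** *(i) Let $v\in\mathbb R^{\mathbb A}$ satisfy $\sum_aN_av_a=0$, and also $v_1=v_{T+1}$ if both dates are used. Then some $y$ has $f_a'y=v_a$ for all $a\in\mathbb A$.*

*(ii) Suppose $a_1<\dots<a_N\le T$. Let $v\in\mathbb R^N$ sum to zero, with $v_k$ affine in $a_k$ for $k\le b$. Then some $y$ with $y_t=0$ for $t<a_b$ has $f_k'y=v_k$ for all $k$.*

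**Proof.** After demeaning over time, $W(2),\dots,W(T)$ are linearly independent, and $W(1)$ and $W(T+1)$ are zero. The distinct vectors among the $g_a$ are therefore affinely independent. Their only linear relation is $\sum_aN_ag_a=0$, which proves (i).

For (ii), let $\beta$ be the slope of the affine function. Set $y_t=0$ for $t<a_1$, and
$$y_t=D\beta-D\,\frac{v_{k+1}-v_k}{a_{k+1}-a_k}\qquad\text{for }a_k\le t<a_{k+1}.$$
These entries vanish before $a_b$. Choose the entries with $t\ge a_N$ so that the time average is $\bar y=D\beta$. Then
$$(f_k-f_{k+1})'y=D^{-1}\sum_{a_k\le t<a_{k+1}}(y_t-\bar y)=v_k-v_{k+1}.$$
Both $(f_k'y)_k$ and $v$ sum to zero, so they are equal. $\square$

**Proof of Theorem 1.** Let $U_a$ be the sum of the scores in cohort $a$. Separating variation within and between cohorts gives
$$\mathbb E\hat V_{\rm LZ}=\sum_a(N_a-1)\sigma_a^2+\sum_a\mathbb E[U_a^2]/N_a.$$
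Centering the potential outcomes across units preserves all variances and makes $\mathbb EU_a=0$. So it suffices to consider centered outcomes.

For one unit with paths $y_b$, $b\in\mathbb A$, define $z_b=f_b'y_b$ and
$$M_{ab}=(\mathbf 1_{a=b}-N_ah_a)z_b-\pi_af_a'y_b,\qquad\Gamma_{ab}=M_{ab}-\sum_{b'}\pi_{b'}M_{ab'}.$$
This unit contributes $M_{ab}$ to $U_a$ when it is assigned date $b$. By (A.1), $(N-1)\mathbb E\hat V_{\rm LZ}$ is the sum over units of
$$\sum_a(N_a-1)z_a^2+\sum_{a,b}\frac{N_b}{N_a}\Gamma_{ab}^2.\tag{A.4}$$
Likewise, $(N-1)V$ is the sum over units of the denominator in the definition of $\rho$.

*Lower bound.* The columns of $M$ sum to zero. Hence so do the columns of $\Gamma$, and $\operatorname{tr}\Gamma=\operatorname{tr}M=L$, where $L=\sum_a\lambda_az_a$. Applying Cauchy–Schwarz to the off-diagonal entries of each column, and then across columns, gives
$$\sum_{a,b}\frac{N_b}{N_a}\Gamma_{ab}^2\ge\sum_b\Gamma_{bb}^2\Big(1+\frac{N_b}{N-N_b}\Big)=\sum_b\frac{\Gamma_{bb}^2}{1-\pi_b}\ge\frac{L^2}{K-1}.$$
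Thus $\mathbb E\hat V_{\rm LZ}\ge\rho V$.

*Attainment.* Given any $z$, put
$$\Gamma^0_{ab}=\frac{L(\mathbf 1_{a=b}-\pi_a)}{K-1},\qquad\mu_a=\lambda_az_a-\Gamma^0_{aa},$$
so that $\sum_a\mu_a=0$. By Lemma A.1(i) there are paths $y_b$ with
$$\pi_af_a'y_b=(\mathbf 1_{a=b}-N_ah_a)z_b-\Gamma^0_{ab}-\mu_a,$$
because the right side sums to zero over $a$. Taking $a=b$ confirms that $f_b'y_b=z_b$. Hence $M_{ab}=\Gamma^0_{ab}+\mu_a$. Since $\sum_b\pi_b\Gamma_{ab}^0=0$, we have $\Gamma=\Gamma^0$, and the second term of (A.4) equals $L^2/(K-1)$. The population $Y_i(b)=x_iy_b$, with $x\ne0$ summing to zero, therefore attains the ratio associated with $z$.

*Bounds on $\rho$.* The lower bound follows from $N_a-1\ge(1-1/N_{\min})N_a$. For the upper bound, let $z$ be the indicator of a smallest cohort. Since $|\lambda_a|\le1$ and $N_{\min}/N\le1/K$,
$$\rho\le\frac K{K-1}\Big(1-\frac1{N_{\min}}+\frac1{N_{\min}(K-1)}\Big)\le1-\frac1{N_{\min}}+\frac2{K-1}.$$

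*Part (i).* Choose $z\neq0$ supported on the two singleton dates, with $L=0$. The construction applies even if both $1$ and $T+1$ are used, because at each of these dates it asks for $f_a'y_b=-Nh_az_b$, and $h_1=h_{T+1}$. Now $U_a=\mu_a\sum_ix_i=0$ under every assignment. Scores are constant within cohorts, because $z_a=0$ whenever $N_a>1$. So all scores vanish. As $K\ge3$, $z$ is nonconstant and $V>0$. $\square$

The next lemma uses a standard decoupling argument (de la Peña and Giné, 1999).

**Lemma A.2.** *Let $J_1,\dots,J_N$ be independent and uniform on $\{1,\dots,N\}$, and let $Q=\sum_{r<r'}\kappa(J_r,J_{r'})$ with $\kappa$ symmetric. Then $\|Q\|_4\le C\|Q\|_2$ for an absolute constant $C$.*

**Proof.** The constant, linear and degenerate parts of $Q$ are orthogonal, so it suffices to treat each separately. Any function $\phi$ on $N$ equally likely points has $\mathbb E\phi^4\le N(\mathbb E\phi^2)^2$. If $\mathbb E\phi=0$, a sum of at most $N$ independent copies therefore has fourth moment at most $4N^2(\mathbb E\phi^2)^2$. This handles the linear part.

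For degenerate $\kappa$, $Q$ is twice the average, over subsets $H$ of the draws, of $Q_H=\sum_{r\in H,r'\notin H}\kappa(J_r,J_{r'})$. Put $\phi(j)=\sum_{r'\notin H}\kappa(j,J_{r'})$. Using the preceding bound twice, together with Minkowski's inequality,
$$\mathbb EQ_H^4\le4N^2\Big(N^{-1}\sum_j\|\phi(j)\|_4^2\Big)^2\le16N^4(\mathbb E\kappa^2)^2.$$
The claim follows because $\mathbb EQ^2=\binom N2\mathbb E\kappa^2$. $\square$

**Proof of Theorem 2.** Put $\delta=h_{\max}^{1/2}\ge N^{-1/2}$. By enlarging $C$, we may assume that $\delta$ is smaller than any chosen absolute constant. Stars and the norms $\|\cdot\|_p$ refer to the bootstrap distribution.

*Step 1: removing the denominator.* Let $J_1,\dots,J_N$ be the resampled slots, and write $y_k=Y_{I_k}$. For any $m$ we have $\hat\tau^*-m=Q_m/R$, where
$$R=\frac1{ND}\sum_{r<r'}|g_{J_r}-g_{J_{r'}}|^2,\qquad Q_m=\frac1N\sum_{r<r'}(f_{J_r}-f_{J_{r'}})'(y_{J_r}-y_{J_{r'}})-mR .$$
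Here $\mathbb E^*R=1-1/N$ and $\mathbb E^*Q_m=(1-1/N)(\hat\tau-m)$.

A second-order U-statistic has variance at most $2/N$ times that of its kernel. Since $|g_j-g_k|^2/D\le2(h_j+h_k)$, we get $\operatorname{Var}^*R\le8\sum_kh_k^2$, and so $\|R-1\|_2\le3\delta$.

Take $m=\mathbb E^*[\hat\tau^*\mid R>0]$. We have $Q_m=0$ when $R=0$, and $R^{-2}\ge1-2(R-1)$ otherwise. By Cauchy–Schwarz and Lemma A.2,
$$\hat V_{\rm B}\ge\|Q_m\|_2^2-6\delta\|Q_m\|_4^2\ge(1-C\delta)\|Q_m\|_2^2.$$
Also $|m-\hat\tau|\le2\|Q_m\|_2$ and $Q_\tau=Q_m+(m-\tau)R$. Hence
$$(\operatorname{Var}^*Q_\tau)^{1/2}\le(1+6\delta)\|Q_m\|_2+3\delta|\hat\tau-\tau|.$$
By Minkowski's inequality and $V\le\bar V$, it remains to prove that $\mathbb E\operatorname{Var}^*Q_\tau\ge(1-CN^{-1/2})\bar V$.

*Step 2: the linear and quadratic parts.* Let $\varepsilon_k=y_k-\bar Y-\tau g_k$ and $\kappa_{jk}=f_j'\varepsilon_k+f_k'\varepsilon_j$. The kernel of $NQ_\tau$ is $u_j^\circ+u_k^\circ-\kappa_{jk}$. The array $\kappa$ has zero row sums, and $\sum_ku_k^\circ=\hat\tau-\tau$. Therefore
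$$\operatorname{Var}^*Q_\tau=\Big(1-\frac1N\Big)^2\Big\{\sum_k(u_k^\circ)^2-\frac{(\hat\tau-\tau)^2}N\Big\}+\frac{N-1}{2N^3}\sum_{j,k}\kappa_{jk}^2,$$
and both terms are nonnegative.

For slots $j,b$, let $G_{jb}=(f_j'Y_i(a_b))_i$, so that $\Omega=\sum_{j,b}s^2(G_{jb})$. Apply (A.1) to $u_k^\circ$ and keep only the summand for slot $k$:
$$\operatorname{Var}u_k^\circ\ge s^2\Big((1-2/N)G_{kk}+N^{-2}\sum_bG_{kb}\Big).$$
The triangle and Cauchy–Schwarz inequalities then give
$$\Big(\sum_k\operatorname{Var}u_k^\circ\Big)^{1/2}\ge(1-2/N)\bar V^{1/2}-(\Omega/N^3)^{1/2}.\tag{A.5}$$

Up to a constant, $\kappa_{jk}$ is the difference between $f_j'y_k+f_k'y_j$ and $(f_j+f_k)'\bar Y$. By (A.1), the first has variance at least $(1-2/N)\{s^2(G_{jk})+s^2(G_{kj})\}$. The second has variance at most $2N^{-2}\sum_b\{s^2(G_{jb})+s^2(G_{kb})\}$. So for large $N$,
$$\sum_{j,k}\operatorname{Var}\kappa_{jk}\ge\big(\sqrt{2-4/N}-2/\sqrt N\big)^2\Omega\ge\Omega .$$
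If $\Omega\ge4N^2\bar V$, the second term of $\operatorname{Var}^*Q_\tau$ has expectation at least $\bar V$. Otherwise, (A.5) shows that the first term has expectation at least $(1-CN^{-1/2})\bar V$. $\square$

**Proof of Theorem 3.** We use recursive residuals (Brown, Durbin and Evans, 1975). Let $p_k\in\mathbb R^N$ be the residual from regressing $e_k$ on $(1,a_j)$ over $j\le k$, padded with zeros. The $p_k$ are mutually orthogonal, are orthogonal to $\mathbf 1$ and $(a_j)_j$, and satisfy $|p_k|^2=p_{kk}=1-\ell_k$.

Let $\mathcal F_k$ be generated by $I_1,\dots,I_k$, and put
$$\xi_k=Z_{I_k}(a_k)-\mathbb E[Z_{I_k}(a_k)\mid\mathcal F_{k-1}].$$
The units in slots $k,\dots,N$ are a simple random sample, and $I_k$ is uniform among them. Hence $\mathbb E\xi_k^2=\sigma_k^2(N-k)/(N-k+1)$.

*Part (i).* The entry $g_j(t)$ differs from $\mathbf 1_{a_j\le t}$ by an affine function of $a_j$. Thus
$$\sum_jp_{kj}g_j(t)=\sum_{j\le k}p_{kj}\mathbf 1_{a_j\le t},$$
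which is zero for $t\ge a_k$. For $t<a_k$, Assumption 2 gives
$$N\bar Y_t=\sum_iY_{it}(T+1)+\sum_{j<k}\{Y_{I_jt}(a_j)-Y_{I_jt}(T+1)\},$$
which is $\mathcal F_{k-1}$-measurable. It follows that $p_k'u^\circ=(1-\ell_k)(\xi_k+m_k)$ for some $\mathcal F_{k-1}$-measurable $m_k$.

Project $u=u^\circ-h(\hat\tau-\tau)$ on the span of the $p_k$. The projection of $h$ has norm at most $\eta$, so under every assignment
$$\hat V_{\rm LZ}^{1/2}\ge\Big\{\sum_k(1-\ell_k)(\xi_k+m_k)^2\Big\}^{1/2}-\eta|\hat\tau-\tau|.\tag{A.6}$$
Since $\mathbb E[\xi_km_k]=0$, Minkowski's inequality proves (i).

*Part (ii).* Define
$$q_k=e_k-\frac{\sum_{j\ge k}e_j}{N-k+1},\qquad\Gamma=\sum_kz_kp_kq_k',\qquad\mu_k=\Big(1-\frac2N-w_k\Big)z_k,$$
and, for each slot $b$,
$$v^b=N\{z_b(e_b-\mathbf 1/N)-\Gamma e_b-\mu\}.$$
Each $v^b$ sums to zero. The supports of $p_k$ and $q_k$ meet only at $k$, so $\Gamma_{bb}=w_bz_b$ and $v^b_b=z_b$. For $b\ge k$,
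$$\frac{p_k'v^b}N=\frac{(1-\ell_k)z_k}{N-k+1}-p_k'\mu,$$
which does not depend on $b$. Thus $v^b-v^{b+1}$ is orthogonal to $p_1,\dots,p_b$. These vectors span the orthogonal complement of the affine functions on the first $b$ slots. Hence $v^b-v^{b+1}$ is affine in $a_k$ for $k\le b$.

Choose $y_N$ by Lemma A.1(i), and then each difference $y_b-y_{b+1}$ by Lemma A.1(ii). The resulting paths satisfy $f_k'y_b=v_k^b$, and $y_b$ agrees with $y_N$ before $a_b$. Set $Y_i(a_b)=x_iy_b$, and $Y_i(a)=x_iy_N$ at unused dates. Then Assumption 2 holds, $Z_i(a_k)=x_iz_k$, and $\tau=0$. Substituting into the scores and using $\sum_ix_i=0$ gives
$$u=\sum_k\xi_kp_k-(h-\mathbf 1/N)\hat\tau.\tag{A.7}$$
Orthogonality of the $p_k$ and Minkowski's inequality prove (ii). $\square$

**Proof of Theorem 4.** Rescale so that $\bar V=N$, and write $\omega_k=1-\ell_k$. By Assumption 4 the $\sigma_k$ are bounded.

*Step 1: the design.* We use a determinant argument familiar from Lai and Wei (1982). Let $r$ be the size of the first cohort, and let $\Delta_k=\sum_{i<j\le k}(a_i-a_j)^2$ be the Gram determinant of the first $k$ regressor vectors. Then $\omega_k=(k-1)/k$ for $2\le k\le r$, and $\omega_k=\Delta_{k-1}/\Delta_k$ for $k\ge r+2$. These $N-2$ numbers have product $\Delta_{r+1}/(r\Delta_N)\ge(NT)^{-2}$. By the inequality of arithmetic and geometric means,
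$$\liminf\frac1N\sum_k\omega_k\ge e^{-2c}.$$
In case (i) this gives $N^{-1}\sum_k\ell_k\to0$, and in case (ii) we can use Assumption 5. In both cases, $\liminf N^{-1}\sum_k\omega_k\sigma_k^2\ge e^{-2c}$.

*Step 2: the martingale differences.* The difference between $\xi_k$ and $\tilde Z_{I_k}(a_k)$ has second moment at most $\sigma_k^2/(N-k+1)$, and these bounds sum to $O(\log N)$. By (A.1) and Assumption 4, $\sum_k\omega_k\tilde Z_{I_k}(a_k)^2$ has variance $O(N)$. Hence
$$\sum_k\omega_k\xi_k^2=\sum_k\omega_k\sigma_k^2+o_p(N).\tag{A.8}$$

*Step 3: the predictable terms.* Let $\nu_k=\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]$. The $\mathbb E\nu_k^2$ are bounded, so $\max_k\nu_k\le N^{3/4}$ with probability tending to one. The martingale differences
$$X_k=-2\omega_km_k\xi_k\mathbf 1\{\nu_k\le N^{3/4}\}$$
have conditional variances at most $4N^{3/4}\omega_km_k^2$. For fixed $\epsilon>0$, apply (A.3) with $x=\epsilon N$ and $y=N^{-3/4}/4$. With probability tending to one,
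$$\sum_k\omega_k(2m_k\xi_k+m_k^2)\ge-\epsilon N.$$
Combining this with (A.6), (A.8) and $\eta\to0$ gives $(\hat V_{\rm LZ}/N)^{1/2}\ge e^{-c}-o_p(1)$.

*Step 4: coverage.* Consider a subsequence along which $V/N\to v\in[0,1]$. Then $(\hat\tau-\tau)/\sqrt N$ converges in distribution to $\mathcal N(0,v)$. This follows from (A.2) if $v>0$, and from Chebyshev's inequality if $v=0$. Parts (i) and (ii) follow.

*Step 5: sharpness.* Take $N$ even, $n=\lceil\sqrt N\rceil$, $\Lambda=N+\lfloor e^{cN}\rfloor$ and $T=4\Lambda$. Set
$$a_k=k+\lfloor e^{ck}\rfloor\quad(k\le N-n),\qquad a_k=2\Lambda+k\quad(k>N-n).$$
Dates a distance $d$ apart have $|g_j-g_k|^2=d(T-d)/T$. This is at least $3T/16$ for each pair with one date in each group. Since $D=N^{-1}\sum_{j<k}|g_j-g_k|^2$ and $|g_k|^2\le T$, we have $h_{\max}=O(1/n)$. In the first group $\Delta_k\sim ke^{2ck}/(1-e^{-2c})$. Therefore $N^{-1}\sum_k\omega_k\to e^{-2c}$.

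Let $\Pi$ be the projection on the span of the vector $(1-2/N-w_k)_k$. Averaging over random signs shows that some $\chi\in\{-1,1\}^N$ has $|\Pi\chi|^2+(\mathbf 1'\chi)^2/N\le2$. Apply Theorem 3(ii) with $z=\chi-\Pi\chi$ and balanced $x_i=\pm1$. Because $|z-\chi|^2\le2$, Assumptions 4 and 5 hold, and $V/\bar V\to1$. By (A.7) and (A.8), $\hat V_{\rm LZ}/\bar V\to e^{-2c}$ in probability. Step 4 gives the stated coverage. $\square$

**Proof of Theorem 5.** By (A.4), it suffices to show for each unit that $\sum_{j,b}\Gamma_{jb}^2\ge(1-C/N)|z|^2$, with $\Gamma$ as in the proof of Theorem 1. Centering preserves Assumptions 2 and 3. Let $n=\lfloor N/3\rfloor$, which we may assume is at least 6.

For $k\le N/2$, define the arcs
$$\mathcal P_k=\{k-n+1,\dots,k\}\bmod N,\qquad\mathcal Q_k=\{k,\dots,k+n-1\}.$$
For $k>N/2$, reverse both directions. The two arcs meet only at $k$, and $\mathcal Q_k$ never wraps around. In this proof, $p_k$ is the residual of $e_k$ on a constant and a linear trend along $\mathcal P_k$, and $q_k$ is its residual on a constant along $\mathcal Q_k$. Both are padded with zeros.

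By Assumptions 2 and 3, $\sum_bq_{kb}y_b$ is supported on periods $t$ with $t,t+1\in\mathcal Q_k$. For such $t$, (4.1) shows that $g_j(t)$ is affine in $j$ along $\mathcal P_k$. Hence $\sum_{j,b}p_{kj}q_{kb}f_j'y_b=0$, and
$$p_k'\Gamma q_k=p_{kk}q_{kk}z_k .$$
Leverages are at most $4/n$ in the first regression and equal $1/n$ in the second. So $p_{kk}q_{kk}\ge1-5/n$. For $j\ne k$, we also have $|p_j'p_k|\le12/n$ and $|q_j'q_k|\le3/n$. The Gram matrix of the matrices $p_kq_k'$ therefore has largest eigenvalue at most $1+36N/n^2$. It follows that
$$\sum_{j,b}\Gamma_{jb}^2\ge\frac{(1-5/n)^2}{1+36N/n^2}|z|^2,$$
which proves the inequality.

If outcomes do not depend on the date, centering leaves the scores unchanged and makes $\bar Y=0$. Then $\hat V_{\rm LZ}=\sum_iZ_i(A_i)^2-\hat\tau^2/N$. Also $\sum_kZ_i(a_k)=0$, so $V=\bar V$. Taking expectations gives $(1-2/N)V$. $\square$

**Proof of Theorem 6.** Let $\hat\tau_s$, $u_i^s$ and $\hat V^s_{\rm LZ}$ be computed within stratum $s$. The pooled estimator is the average of the $\hat\tau_s$, and its scores are $S^{-1}\{u_i^s+(\hat\tau_s-\hat\tau)/n\}$. The $u_i^s$ sum to zero in each stratum, so
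$$\hat V_{\rm LZ}=\frac1{S^2}\sum_s\Big\{\hat V_{\rm LZ}^s+\frac{(\hat\tau_s-\hat\tau)^2}n\Big\}.$$
Independence gives $\mathbb E\sum_s(\hat\tau_s-\hat\tau)^2\ge S(S-1)V$, with equality when the $\hat\tau_s$ have equal means. This proves the bound.

For attainment, give every stratum the same population from Theorem 3(ii), with $x\ne0$ and $z=(1,-1,0,\dots,0)$. This is allowed because $w_1=w_2=0$, and it makes $\hat V_{\rm LZ}^s=0$. The $\hat\tau_s$ are then independent, identically distributed, bounded and nondegenerate. So $\hat\tau$ is asymptotically normal and $\hat V_{\rm LZ}/V\to1/n$ in probability. As in (2.1), the jackknife divides each score by $1-1/n-1/(Sn)$. Both coverage limits follow. $\square$

**Proof of Lemma 1.** Condition on the occupants of the slots outside $B$. The fitted coefficients are then fixed, and for $k\in B$ the unit $I_k$ is uniform on the remaining $n_B$ units. The expected square in slot $k$ is at least the expected conditional variance of $Z_{I_k}(a_k)$, which is $(1-1/n_B)\sigma_k^2$. Multiplying by $n_B/(n_B-1)$ and summing gives $\bar V$. $\square$
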